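\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\e}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Continuous Time Nonzero-sum Dynkin Game between Two Non-expected Utility Players and Application to Game Options}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the nonzero-sum Dynkin game of Hamad\`ene and Zhang with bounded payoffs, when each player commits to a stopping time and ranks the law of his payoff by a continuous, strictly monotone criterion. If both criteria are quasi-concave in the law and the filtration is atomless at positive times, the game has $\e$-equilibria in ordinary stopping times. For two players neither of whom maximizes expected utility, quasi-concavity of both is necessary and sufficient for every game with continuous payoffs in a Brownian filtration to have $\e$-equilibria. With a common terminal value for each player's two payoff processes, it is also the exact condition for Nash equilibria to exist in an enlarged filtration. Under betweenness no enlargement is needed, provided stopping is forbidden during an initial period. We apply these results to game options.
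\end{abstract}

\noindent{\bf AMS Classification subjects}: 91A15; 91A55; 60G40; 91B16; 91G20.

\medskip
\noindent{\bf Keywords}: Nonzero-sum Dynkin game; Stopping time; Non-expected utility; Quasi-concavity; Law-invariant risk measure; Game contingent claim.

\section{Introduction}

In a Dynkin game two players $a_1$ and $a_2$ observe the same flow of information, and each chooses a stopping time. The game ends at the earlier of the two times. Player $a_i$ then receives the current value of a process $X^i$ if he stopped the game, and that of a process $Y^i$ if his opponent did. A Nash equilibrium point (NEP) is a pair of stopping times from which neither player gains by deviating.

Hamad\`ene and Zhang \cite{HZ} proved that an NEP exists for very general processes with $X^i\le Y^i$. Their hypotheses are unchanged by continuous strictly increasing transformations of the payoffs, so their theorem covers any two expected utility maximizers. They used this to price game options \cite{Kifer,Kuhn}. Many agents, however, weight probabilities, are averse to disappointment, or minimize a risk measure. This paper asks: \emph{for which pairs of such agents does the game still have equilibria?}

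The published extensions of \cite{HZ} to nonlinear criteria that we know of assume time consistency, which keeps Snell envelopes available. This is so for $g$-expectations in discrete time \cite{GQ}, for exponential indifference values \cite{KK}, and for the abstract evaluations with Bermudan strategies of \cite{GQY}. For criteria that depend only on the law of the payoff, time consistency essentially forces expected utility \cite{KS}. Stopping under other law-invariant criteria has been studied for a single agent, see e.g.\ \cite{XZ,BK}. The time-inconsistent Dynkin game of \cite{HuZ} concerns non-exponential discounting and players who cannot commit. Here, as in \cite{HZ}, strategies are chosen and evaluated at time zero.

For finite games, Crawford \cite{Cr} observed that mixed equilibria exist when preferences are quasi-concave in the probabilities, and gave an example of nonexistence without this property; see also \cite{DSS}. That argument does not apply to a Dynkin game, whose payoff is discontinuous on the diagonal, and it does not give pure strategies. A converse in the spirit of ours, for static games with complementarities, appears in \cite{ICS}.

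Our main objective is to show that in continuous time quasi-concavity is the exact dividing line, although nobody is given a randomizing device. Payoffs are bounded throughout, and criteria are continuous and strictly monotone. We prove three results.
\begin{itemize}
\item Under the hypotheses of \cite{HZ}, two quasi-concave players have $\e$-equilibria in ordinary stopping times whenever the filtration is atomless at positive times (Theorem \ref{T1}).
\item Consider games in a Brownian filtration with continuous payoffs and $X^i_T=Y^i_T$. All of them have $\e$-equilibria if and only if both players are quasi-concave or one maximizes expected utility. The same condition characterizes the existence of exact equilibria in an enlarged filtration (Theorem \ref{T2}).
\item In these games, two players who satisfy betweenness have an exact NEP in the Brownian filtration itself, if stopping is forbidden during an arbitrarily short initial period (Theorem \ref{T3}). This covers disappointment aversion, expectiles and shortfall risk.
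\end{itemize}
The case of one expected utility player follows quickly from the classical use of zero-sum games as threats, as in \cite{LS}, and we include it only to complete the equivalence. Our contribution concerns two players who both depart from expected utility. For existence we paste together finitely many equilibria of \cite{HZ}, computed for local utility functions in the spirit of \cite{Ma}. For necessity we construct a counterexample for \emph{every} excluded pair of criteria, with no differentiability assumption.

Section 2 gives the setting and the main theorems. Approximate equilibria are constructed in Section 3 and exact ones in Section 4. Section 5 contains the counterexamples, and Section 6 treats game contingent claims.

\section{Formulation of the problem}

Fix $T>0$ and a probability space $(\Omega,\cF,P)$ with a filtration $\bF=(\cF_t)_{t\le T}$ satisfying the usual conditions. Let $\cT_h$ be the set of stopping times with values in $[h,T]$. When $i$ denotes one player, $j$ denotes the other. If $a_i$ uses $\tau$ and his opponent uses $\sigma$, he receives $R_i(\tau,\sigma)$, where
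\[
R_1(\tau,\sigma)=X^1_\tau 1_{\{\tau\le\sigma\}}+Y^1_\sigma 1_{\{\sigma<\tau\}},\qquad
R_2(\tau,\sigma)=X^2_\tau 1_{\{\tau<\sigma\}}+Y^2_\sigma 1_{\{\sigma\le\tau\}}.
\]
Thus $a_1$ is \emph{responsible} for the stop in case of a tie. We always assume the following.

\medskip
\noindent{\bf A1.} The processes $X^i,Y^i$ are adapted, bounded and right continuous with left limits, and $X^1,X^2$ have no negative jumps.

\noindent{\bf A2.} $X^i\le Y^i$ for $i=1,2$.

\noindent{\bf A3.} Almost surely, for all $t$, $X^2_t=Y^2_t$ implies $X^1_t=Y^1_t$.
\medskip

\noindent Apart from boundedness these are the assumptions of \cite{HZ}. (There {\bf A3} is stated at stopping times, which is equivalent by the section theorem.) By {\bf A2},
\begin{equation}\label{bar}
R_i(\tau,\sigma)\le \bar R_i(\tau,\sigma):=X^i_\tau 1_{\{\tau<\sigma\}}+Y^i_\sigma 1_{\{\sigma\le\tau\}}.
\end{equation}

Let $\cP_m$ be the compact set of laws on $[-m,m]$ with the weak topology, and let $\cP=\bigcup_m\cP_m$. We write $\ip{u}{\mu}=\int u\,d\mu$, and $\mu\preceq\nu$ if $\nu$ dominates $\mu$ in the first-order stochastic sense.

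\begin{defn}
A \emph{criterion} is a map $V:\cP\to\R$ which is continuous on each $\cP_m$ and satisfies $V(\mu)<V(\nu)$ whenever $\mu\preceq\nu$ and $\mu\ne\nu$. We say that $V$
\begin{itemize}
\item is \emph{quasi-concave} if $V(p\mu+(1-p)\nu)\ge V(\mu)\wedge V(\nu)$ for all $\mu,\nu$ and $p\in[0,1]$;
\item satisfies \emph{betweenness} if, in addition, $V(p\mu+(1-p)\nu)\le V(\mu)\vee V(\nu)$;
\item is an \emph{expected utility} if it ranks laws as $\ip{u}{\cdot}$ does, for some continuous strictly increasing $u$.
\end{itemize}
\end{defn}

Each of these properties implies the preceding one. Betweenness holds for weighted utility \cite{Chew} and disappointment aversion \cite{Gul}. It also holds for the shortfall criterion, where $V(\mu)$ is the root $c$ of $\int\ell(x-c)\mu(dx)=0$ with $\ell$ continuous, strictly increasing and $\ell(0)=0$. Expectiles are of this form. The minimum of finitely many expected utility certainty equivalents \cite{CDO} is quasi-concave. A rank-dependent criterion, which applies a continuous strictly increasing weighting function to the probabilities $\mu((x,\infty))$, is quasi-concave exactly when that function is concave \cite{Wa}.

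Player $a_i$ has a criterion $V_i$. For a random variable $\zeta$, $V_i(\zeta)$ denotes the value of its law.

\begin{defn}
Let $\e\ge0$. A pair $(\tau_1,\tau_2)\in\cT_0^2$ is an \emph{$\e$-NEP} if
\[
V_i(R_i(\tau,\tau_j))\le V_i(R_i(\tau_i,\tau_j))+\e\qquad\text{for all }\tau\in\cT_0,\ i=1,2.
\]
It is an \emph{NEP} if this holds with $\e=0$. The \emph{game on $[h,T]$} is obtained by replacing $\cT_0$ with $\cT_h$.
\end{defn}

\begin{defn}
The game is \emph{Brownian} if $\bF$ is the augmented filtration of a Brownian motion $B$, the four payoff processes are continuous, and $X^i_T=Y^i_T$ for $i=1,2$. An \emph{extension} of it is the game on any filtered space, satisfying the usual conditions, in which $B$ is a Brownian motion for the given filtration and the payoffs are the same functionals of $B$. A \emph{weak NEP} is an NEP of some extension.
\end{defn}

The word ``weak'' has the same meaning as for stochastic differential equations. The additional information is public, and deviations may use it. Our main results are the following.

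\begin{thm}\label{T1}
Assume {\bf A1}--{\bf A3}, and that $\cF_t$ is atomless for every $t>0$. If $V_1$ and $V_2$ are quasi-concave, the game has an $\e$-NEP for every $\e>0$.
\end{thm}

\begin{thm}\label{T2}
For two criteria $V_1,V_2$ the following are equivalent:
\begin{itemize}
\item[(a)] every Brownian game has an $\e$-NEP for every $\e>0$;
\item[(b)] every Brownian game has a weak NEP;
\item[(c)] both criteria are quasi-concave, or one of them is an expected utility.
\end{itemize}
\end{thm}

\begin{thm}\label{T3}
If $V_1$ and $V_2$ satisfy betweenness, then for every Brownian game and every $h\in(0,T)$ the game on $[h,T]$ has an NEP.
\end{thm}

For instance, a rank-dependent player with an inverse-S weighting function has equilibria in all Brownian games against expected utility opponents, and against no other opponent.

We shall use three known results.

\begin{lem}[\cite{HZ}]\label{LHZ}
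Under {\bf A1}--{\bf A3}, an NEP exists if both criteria are expected utilities.
\end{lem}

\begin{lem}[Lyapunov's theorem, in the form of \cite{DWW}]\label{Lyap}
Let $\mathcal G\subset\cF$ be an atomless $\sigma$-field, $\zeta_1,\dots,\zeta_n$ integrable random variables, and $(w_k)_{k\le N}$ a probability vector. There is a partition $(C_k)_{k\le N}$ of $\Omega$ in $\mathcal G$ with $E[\zeta_l1_{C_k}]=w_kE[\zeta_l]$ for all $k,l$.
\end{lem}

\begin{lem}\label{Lzero}
In a Brownian filtration let $L\le U$ be bounded continuous adapted processes with $L_T=U_T$. The value process $v=v(L,U)$ of the zero-sum Dynkin game is continuous and lies between $L$ and $U$. After any stopping time, it is a submartingale until it next equals $L$, and a supermartingale until it next equals $U$. The map $(L,U)\mapsto v$ is $1$-Lipschitz for the supremum norm.
\end{lem}

The Lipschitz bound is immediate from the definition of the value. For the strictly separated barriers $L$ and $U+1/n$, the other assertions follow from the doubly reflected equation solved in \cite{HH05}. These value processes converge uniformly to $v$. This gives the two martingale inequalities up to the first time $v$ is within $\delta$ of the relevant barrier, and one lets $\delta\downarrow0$.

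\section{Construction of approximate equilibrium points}

A quasi-concave criterion need not have a supporting utility function at a given law. The following approximate version is enough.

\begin{lem}\label{Lloc}
Let $V$ be a quasi-concave criterion and $m,\e>0$. There is a continuous map $\mu\mapsto u_\mu$ from $\cP_m$ to $C[-m,m]$, with every $u_\mu$ strictly increasing, such that for $\mu,\nu\in\cP_m$,
\begin{equation}\label{loc}
V(\nu)\ge V(\mu)+\e\quad\Longrightarrow\quad\ip{u_\mu}{\nu-\mu}\ge1 .
\end{equation}
\end{lem}

\begin{proof}
Fix $\mu_0$ and put
\[
C=\{\nu\in\cP_m:V(\nu)\ge V(\mu_0)+\e/2\},\qquad D=\{\nu\in\cP_m:\nu\preceq\mu_0\}.
\]
We first find a continuous strictly increasing $u$ with $\ip{u}{\nu-\mu_0}\ge2$ on $C$. We may suppose $C\neq\emptyset$. The sets $C$ and $D$ are compact, convex and disjoint, so some $g\in C[-m,m]$ satisfies $\min_C\ip{g}{\cdot}>\max_D\ip{g}{\cdot}$. Let $\bar g(x)=\max_{[-m,x]}g$. Let $\nu_0$ be the image of $\mu_0$ under the nondecreasing map which sends $x$ to the smallest maximizer of $g$ on $[-m,x]$. Then $\nu_0\in D$, so
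\[
\ip{\bar g}{\mu_0}=\ip{g}{\nu_0}<\min_C\ip{g}{\cdot}\le\min_C\ip{\bar g}{\cdot}.
\]
Thus $u(x)=x+K\bar g(x)$ works for large $K$.

This $u$ satisfies (\ref{loc}) for every $\mu$ in the neighborhood of $\mu_0$ where $V(\mu)>V(\mu_0)-\e/2$ and $|\ip{u}{\mu-\mu_0}|<1$. Cover $\cP_m$ by finitely many such neighborhoods, and average the corresponding functions with a subordinate partition of unity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Let the payoffs be bounded by $m$, and let $u^i_\mu$ be given by Lemma \ref{Lloc} for $V_i$. These functions form a compact, hence equicontinuous, family. Since $X^i$ is right continuous at $0$, there is $h\in(0,T)$ such that
\begin{equation}\label{early}
E\sup_{t\le h}|u^i_\mu(X^i_t)-u^i_\mu(X^i_h)|\le\tfrac14\qquad\text{for all }\mu\in\cP_m,\ i=1,2.
\end{equation}
By compactness there are a continuous partition of unity $(\psi_k)_{k\le N}$ on $\cP_m^2$ and members $u^{i,k}$ of the family such that
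\begin{equation}\label{close}
\|u^i_{\mu_i}-u^{i,k}\|_\infty\le\tfrac14\qquad\text{whenever }\psi_k(\mu_1,\mu_2)>0.
\end{equation}

For each $k$, Lemma \ref{LHZ} gives an NEP $(\tau^k_1,\tau^k_2)$ of the game on $[h,T]$ with utility functions $u^{1,k},u^{2,k}$. Put $R^k_i=R_i(\tau^k_i,\tau^k_j)$, and let $\ell^k\in\cP_m^2$ be the pair of laws of $R^k_1$ and $R^k_2$. A player can deviate on an event of $\cF_h$ alone, so
\begin{equation}\label{cond}
E[1_Cu^{i,k}(R_i(\tau,\tau_j^k))]\le E[1_Cu^{i,k}(R_i^k)],\qquad C\in\cF_h,\ \tau\in\cT_h .
\end{equation}

By Brouwer's theorem there is a probability vector $(w_k)$ such that
\[
w_k=\psi_k(\mu^*)\ \text{ for all }k,\qquad\text{where }\mu^*=(\mu_1^*,\mu_2^*)=\sum_kw_k\ell^k .
\]
Write $u^i=u^i_{\mu_i^*}$. By weak continuity there is a finite set $G\subset C[-m,m]$, containing $1,u^1,u^2$, such that any $\nu\in\cP_m$ which agrees with $\mu_i^*$ on $G$ has $V_i(\nu)>V_i(\mu_i^*)-\e$. Lemma \ref{Lyap} gives a partition $(C_k)$ in $\cF_h$ with
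\[
E[1_{C_k}g(R^k_i)]=w_kE[g(R^k_i)]\qquad\text{for all }g\in G\text{ and all }i,k.
\]
Define $\tau_i=\sum_k\tau_i^k1_{C_k}\in\cT_h$. The law of $R_i(\tau_i,\tau_j)$ agrees with $\mu_i^*$ on $G$. Hence
\begin{equation}\label{onpath}
V_i(R_i(\tau_i,\tau_j))>V_i(\mu_i^*)-\e .
\end{equation}

Now let $\tau\in\cT_0$. On $\{\tau<h\}$ we have $R_i(\tau,\tau_j)=X^i_\tau$ and $R_i(\tau\vee h,\tau_j)\ge X^i_h$. Also $P(C_k)=\psi_k(\mu^*)$, so (\ref{close}) applies at $\mu^*$ to each cell of positive probability. Using (\ref{early}), (\ref{close}) and (\ref{cond}), we get
\begin{align*}
E[u^i(R_i(\tau,\tau_j))]
&\le\tfrac12+\sum_kE[1_{C_k}u^{i,k}(R_i(\tau\vee h,\tau_j^k))]\\
&\le\tfrac34+\sum_kE[1_{C_k}u^i(R_i^k)]=\tfrac34+\ip{u^i}{\mu_i^*}.
\end{align*}
By (\ref{loc}), $V_i(R_i(\tau,\tau_j))<V_i(\mu_i^*)+\e$. Together with (\ref{onpath}), this shows that $(\tau_1,\tau_2)$ is a $2\e$-NEP.
\end{proof}

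We next recall how zero-sum games provide threats. Consider a Brownian game on $[h,T]$, with $h\ge0$. An \emph{outcome} is a pair $(\theta,\iota)$, where $\theta\in\cT_h$ and $\iota\in\{1,2\}$ is $\cF_\theta$-measurable. It specifies when the game ends and who ends it, and it pays $a_i$ the amount
\[
R_i^{\theta,\iota}=X^i_\theta1_{\{\iota=i\}}+Y^i_\theta1_{\{\iota=j\}}.
\]
Given a continuous strictly increasing $u^i$, put
\[
v^i=v(u^i(X^i),u^i(Y^i)),\qquad\sigma_i=\inf\{t\ge\theta:v^i_t=u^i(Y^i_t)\}.
\]
Call the outcome \emph{safe for $a_i$} if $v^i$ is a submartingale on $[h,\theta]$ and $v^i_\theta=u^i(X^i_\theta)$ on $\{\iota=i\}$.

\begin{lem}\label{Lsafe}
Let $(\theta,\iota)$ be safe for $a_i$, and put $\tau_j=\theta1_{\{\iota=j\}}+\sigma_i1_{\{\iota=i\}}$.
\begin{itemize}
\item[(i)] $E[u^i(R_i(\tau,\tau_j))]\le E[u^i(R_i^{\theta,\iota})]$ for all $\tau\in\cT_h$.
\item[(ii)] If $\tau_i=\theta$ on $\{\iota=i\}$, then on this event the pair $(\tau_1,\tau_2)$ gives both players the payoffs of the outcome.
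\end{itemize}
\end{lem}

\begin{proof}
(i) Note that $v^i_\theta\le u^i(R_i^{\theta,\iota})$. On $\{\tau<\theta\}$ the deviation yields $u^i(X^i_\tau)\le v^i_\tau\le E[v^i_\theta|\cF_\tau]$. On $\{\tau\ge\theta,\iota=j\}$ it yields at most $u^i(Y^i_\theta)$. On $\{\tau\ge\theta,\iota=i\}$ it yields at most $v^i_{\tau\wedge\sigma_i}$ by (\ref{bar}), and the $\cF_\theta$-conditional expectation of this is at most $v^i_\theta$. Add the three inequalities.

(ii) Only the case $\iota=i=2$ and $\sigma_2=\theta$ needs checking. There $X^2_\theta=Y^2_\theta$, hence $X^1_\theta=Y^1_\theta$ by {\bf A3}, and it does not matter who is responsible.
\end{proof}

\begin{lem}\label{Lone}
If one criterion is an expected utility, every Brownian game has an $\e$-NEP for every $\e>0$.
\end{lem}

\begin{proof}
Let $a_i$ have utility function $u^i$, and put $\tau_i=\inf\{t\ge0:v^i_t=u^i(X^i_t)\}$. Choose $\rho\in\cT_0$ which maximizes $V_j(\bar R_j(\rho,\tau_i))$ up to $\e$. Let $\theta=\rho\wedge\tau_i$, with $\iota=j$ exactly on $\{\rho<\tau_i\}$. This outcome is safe for $a_i$. With $\tau_j$ as in Lemma \ref{Lsafe}, the pair $(\tau_1,\tau_2)$ gives the payoffs of the outcome, and $a_i$ cannot improve. Player $a_j$ receives $\bar R_j(\rho,\tau_i)$, so by (\ref{bar}) he cannot gain more than $\e$.
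\end{proof}

\section{Construction of exact equilibrium points}

Both constructions in this section rest on the weak compactness of stopping times \cite{BC}. The approximation of deviations in the next proof is of the kind used for games of timing in \cite{CDL}.

\begin{lem}\label{Lweak}
For any two criteria, a Brownian game which has an $\e$-NEP for every $\e>0$ has a weak NEP.
\end{lem}

\begin{proof}
\emph{Step 1: the extension.} Let $(\tau^n_1,\tau^n_2)$ be a $1/n$-NEP, and let $\iota^n$ be the index of the responsible player. Write $Z=(X^1,X^2,Y^1,Y^2)$. Along a subsequence, $(B,Z,\tau_1^n,\tau_2^n,\iota^n)$ converges in law to some $(B,Z,\tau_1,\tau_2,\iota)$. The law of $(B,Z)$ is fixed, so $Z$ is still the same functional of $B$. Moreover $\theta:=\tau_1\wedge\tau_2=\tau_\iota$, and $R_i(\tau_i^n,\tau_j^n)$ converges in law to $R_i^{\theta,\iota}$.

Put $I_t=(B_{\cdot\wedge t},\tau_1\wedge t,\tau_2\wedge t)$. It is independent of the increments of $B$ after $t$, because this holds for each $n$. So the usual augmentation of $(\sigma(I_t))_{t\le T}$ defines an extension, in which $\tau_1$ and $\tau_2$ are stopping times.

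\emph{Step 2: deviations.} We claim that for every stopping time $\tau$ of the extension,
\begin{equation}\label{dev}
V_i(\bar R_i(\tau,\tau_j))\le V_i(R_i^{\theta,\iota}).
\end{equation}
First let $\tau=\min\{t_k:I_{t_k}\in H_k\}$, with $\min\emptyset=T$. Here $t_1<\dots<t_N<T$ are not atoms of $\tau_j$, and each $H_k$ is a Borel set whose boundary is null for the law of $I_{t_k}$. The same formula, applied to $(B,\tau_1^n,\tau_2^n)$, defines an $\bF$-stopping time $\tau^n$, and $(Z,\tau^n,\tau_j^n)$ converges in law to $(Z,\tau,\tau_j)$. Since $P(\tau=\tau_j<T)=0$ and $X^i_T=Y^i_T$, the payoff $R_i(\tau^n,\tau_j^n)$ converges in law to $\bar R_i(\tau,\tau_j)$. The equilibrium inequalities then give (\ref{dev}).

For general $\tau$, take such a grid and replace $\tau$ by the first grid point strictly after it, or by $T$ if there is none. Up to a null set, $\{\tau<t_k\}=\{I_{t_k}\in H_k\}$ for a Borel set $H_k$. Borel sets can be approximated in measure by sets with null boundary, so (\ref{dev}) holds for the discretized time. Finally let the mesh tend to zero and use the right continuity of $t\mapsto\bar R_i(t,\tau_j)$.

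\emph{Step 3: ties.} We have $\bar R_i(\tau_i,\tau_j)\ge R_i^{\theta,\iota}$. By (\ref{dev}) and strict monotonicity these variables are a.s.\ equal. On $\{\tau_1=\tau_2\}$ this gives $X^\iota_\theta=Y^\iota_\theta$, and therefore $X^1_\theta=Y^1_\theta$ by {\bf A3}. Hence
\[
R_i(\tau_i,\tau_j)=\bar R_i(\tau_i,\tau_j)=R_i^{\theta,\iota},\qquad i=1,2.
\]
By (\ref{bar}) and (\ref{dev}), $(\tau_1,\tau_2)$ is an NEP of the extension.
\end{proof}

\begin{rem}
The extension cannot be omitted for general quasi-concave criteria. Let $V_1(\mu)$ be the expected maximum of two independent draws from $\mu$, which is strictly concave in $\mu$. Take $T=3$ and $\xi=1_{\{B_2>B_1\}}$. Let $X^1$ interpolate linearly the values $\frac34,-1,-1,\xi$ at times $0,1,2,3$, and let $Y^1$ interpolate $2,2,2,\xi$. Put $X^2_t=t-3$ and $Y^2=0$.

Whatever his criterion, in an NEP $a_2$ is never responsible for a stop. So $\tau_1$ must maximize $V_1(X^1_\tau)$. The supremum is $\max_pV_1(p\delta_{3/4}+(1-p)\lambda)$, where $\lambda$ is the law of $\xi$. Both endpoints have value $\frac34$, so the best $p$ lies in $(0,1)$. To attain it one needs $P(\tau_1=0)=p$, which is impossible since $\cF_0$ is trivial.
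\end{rem}

Under betweenness, each indifference class is described by a single utility function. This representation is due to Dekel \cite{De}. We include a proof because we need continuity with respect to the level.

\begin{lem}\label{Lbet}
Let $V$ satisfy betweenness and $m>0$. There is a continuous function $(c,x)\mapsto u_c(x)$ on $[-m,m]^2$, strictly increasing in $x$, such that $\ip{u_c}{\mu}$ and $V(\mu)-V(\delta_c)$ have the same sign for all $\mu\in\cP_m$.
\end{lem}

\begin{proof}
Put $b=-a=m+1$ and $\lambda_s=s\delta_b+(1-s)\delta_a$. Fix $t\in(0,1)$ with $V(\lambda_t)<V(\delta_{-m})$ and $V(\lambda_{1-t})>V(\delta_m)$. For $c\in[-m,m]$ and $x\in[a,b]$, the equations
\[
V(\lambda_{s_0(c)})=V(\delta_c)=V(t\delta_x+(1-t)\lambda_{s(c,x)})
\]
have unique solutions, which are continuous. So $u_c(x)=s_0(c)-s(c,x)$ is continuous, and it is strictly increasing in $x$.

Consider the laws on a finite set $S\subset[a,b]$ containing $a$ and $b$. Among them, $\{V>V(\delta_c)\}$ and $\{V<V(\delta_c)\}$ are nonempty, convex and relatively open. Separate them by a nonzero $g:S\to\R$, so that $\ip{g}{\cdot}\ge0$ on the first set and $\ip{g}{\cdot}\le0$ on the second. The functional vanishes identically on neither set, so by openness both inequalities are strict. It vanishes on the level set, which lies in the closure of both. In particular $g(a)<0<g(b)$. Normalizing $g(b)-g(a)=1$, we get $\ip{g}{\lambda_s}=s-s_0(c)$ and $tg=(1-t)u_c$ on $S$. This proves the assertion for finitely supported laws on $[a,b]$.

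If $\mu$ is general and $V(\mu)>V(\delta_c)$, the inequality persists after mixing $\mu$ with a little of $\delta_a$. By approximation the mixture has nonnegative $u_c$-integral, and since $u_c(a)<0$ we get $\ip{u_c}{\mu}>0$. The opposite case is symmetric. The case of equality is a limit of both.
\end{proof}

Now fix a Brownian game with payoffs bounded by $m$, a time $h\in(0,T)$, and two betweenness criteria with associated functions $u^i_{c}$. For $c=(c_1,c_2)\in[-m,m]^2$, let $\Pi(c)\subset\R^2$ be the set of vectors
\[
\Big(E[u^1_{c_1}(R_1^{\theta,\iota})],\ E[u^2_{c_2}(R_2^{\theta,\iota})]\Big),
\]
where $(\theta,\iota)$ ranges over the outcomes on $[h,T]$ which are safe for both players with the utility functions $u^i_{c_i}$.

\begin{lem}\label{LPi}
The correspondence $\Pi$ is bounded, has nonempty convex values, and has a closed graph.
\end{lem}

\begin{proof}
Boundedness is clear. The first time after $h$ at which $v^i=u^i_{c_i}(X^i)$ for some $i$, together with the smallest such $i$, is an outcome safe for both players. Pasting two such outcomes along an event of $\cF_h$ gives another one. So $\Pi(c)$ is nonempty, and it is convex by Lemma \ref{Lyap}.

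Let $c^n\to c$ and $y^n\to y$, where $y^n\in\Pi(c^n)$ comes from $(\theta^n,\iota^n)$. Write $u^i,v^i$ for the objects associated with $c$. By Lemma \ref{Lzero}, those associated with $c^n$ converge to them uniformly. Along a subsequence, $(\theta^n,\iota^n)$ converges in law to some $(\theta,\iota)$, jointly with $B$, the payoff processes and $v^1,v^2$. Define the right continuous increasing processes
\[
A^i_t=P(\theta\le t,\ \iota=i\,|\,B),\qquad A=A^1+A^2.
\]
If $f$ is continuous with support in $[0,t)$, then $(B_{\cdot\wedge t},f(\theta)1_{\{\iota=i\}})$ is independent of the increments of $B$ after $t$, as in Lemma \ref{Lweak}. Hence $A^1$ and $A^2$ are $\bF$-adapted.

Let $g$ be an optional density of $A^1$ with respect to $A$, with values in $[0,1]$. For $r,r'\in(0,1)$ define an outcome in the Brownian filtration by
\[
\theta_r=\inf\{t:A_t\ge r\},\qquad\iota_{r,r'}=1\text{ if }r'<g_{\theta_r},\quad\iota_{r,r'}=2\text{ otherwise}.
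\]
When $r,r'$ are independent and uniform, $(B,\theta_r,\iota_{r,r'})$ has the law of $(B,\theta,\iota)$. So $y$ is the average of the payoff vectors of these outcomes. A convex subset of $\R^2$ contains the mean of any bounded random vector with values in it. It therefore suffices to show that almost all these outcomes are safe.

The nonnegative variables $v^{\iota^n}_{\theta^n}-u^{\iota^n}(X^{\iota^n}_{\theta^n})$ tend to zero uniformly. Thus $v^\iota_\theta=u^\iota(X^\iota_\theta)$ a.s., which gives the contact condition for almost all $(r,r')$.

For the submartingale condition, let $v$ be $v^1$ or $v^2$, and put
\[
N_t=E[v_{t\wedge\theta}\,|\,B]=(1-A_t)v_t+\int_{[h,t]}v_s\,dA_s,\qquad t\ge h.
\]
This process is continuous and adapted. For $h\le s<t$ and a bounded continuous $H\ge0$, safety of $(\theta^n,\iota^n)$ gives
\[
\liminf_nE[H(B_{\cdot\wedge s})(v_{t\wedge\theta^n}-v_{s\wedge\theta^n})]\ge0 .
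\]
Hence $N$ is a submartingale. On $[h,\theta_r]$ we have $1-A_{s-}\ge1-r$, and
\begin{equation}\label{inv}
v_{t\wedge\theta_r}=v_h+\int_h^{t\wedge\theta_r}\frac{dN_s}{1-A_{s-}} .
\end{equation}
To check (\ref{inv}), define the integral pathwise by integration by parts. For a smooth path $v$ the identity holds because $dN_s=(1-A_{s-})dv_s$, and it extends to continuous paths by uniform approximation. The integrand is predictable and of finite variation, and $N$ is a continuous semimartingale, so this integral is also the It\^o integral. As the integrand is bounded and nonnegative, $v$ is a submartingale on $[h,\theta_r]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $Q$ be a closed square containing all the sets $\Pi(c)$, and let $\mathrm{pr}$ be the projection onto $[-m,m]^2$. By Lemma \ref{LPi} and Kakutani's theorem, the correspondence
\[
(c,y)\mapsto\{\mathrm{pr}(c+y)\}\times\Pi(c)
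\]
has a fixed point $(c,y)$ in $[-m,m]^2\times Q$. If $y_i>0$ then $c_i=m$, which is impossible because $u^i_m\le0$ on $[-m,m]$. Likewise $y_i<0$ is impossible. So $0\in\Pi(c)$.

Let $(\theta,\iota)$ be a corresponding outcome, and put $\tau_i=\theta1_{\{\iota=i\}}+\sigma_j1_{\{\iota=j\}}$ for $i=1,2$. By Lemma \ref{Lsafe}, for all $\tau\in\cT_h$,
\[
E[u^i_{c_i}(R_i(\tau,\tau_j))]\le0=E[u^i_{c_i}(R_i(\tau_i,\tau_j))].
\]
By Lemma \ref{Lbet} this means $V_i(R_i(\tau,\tau_j))\le V_i(\delta_{c_i})=V_i(R_i(\tau_i,\tau_j))$.
\end{proof}

\begin{rem}
The assumption $h>0$ was used only to make $\Pi(c)$ convex. We do not know whether Theorem \ref{T3} holds with $h=0$.
\end{rem}

\section{Games without equilibrium points}

We now prove that (b) implies (c) in Theorem \ref{T2}. There are two difficulties. A stopping decision only offers a choice between a sure amount and a lottery, whereas quasi-concavity may fail in other directions. Also, the opponent's departure from expected utility may be arbitrarily slight.

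We begin with a class of finite-dimensional games. A \emph{cube game} has coordinates $p_1,\dots,p_r\in[0,1]$, each chosen by one of the two players, called its owner. Player $a_i$ obtains $V_i(\ell_i(p))$, where
\begin{equation}\label{cube}
\ell_i(p)=\pi_0\lambda^i_0+\sum_{k=1}^r\pi_k\big[(1-p_k)\lambda^i_k+p_k\delta_{x^i_k}\big].
\end{equation}
Here $(\pi_k)_{0\le k\le r}$ is a probability vector with $\pi_1,\dots,\pi_r>0$, the $x^i_k$ are real numbers, and the laws $\lambda^i_k$ have finite support.

\begin{lem}\label{Lcube}
If a cube game has no Nash equilibrium in $[0,1]^r$, there is a Brownian game with no weak NEP.
\end{lem}

\begin{proof}
By scaling time we may take $T=5$. Let $(A_k)_{0\le k\le r}$ be a partition determined by $B_1$, with $P(A_k)=\pi_k$. Let $\xi^i_k$ be a function of $B_4-B_3$ with law $\lambda^i_k$, and put $\xi^i=\sum_k\xi^i_k1_{A_k}$. Choose a constant $M$ larger than all $|x^i_k|$ and $|\xi^i|$. Let $K_i$ be the set of coordinates owned by $a_i$. With $\chi(t)=(1-|t-2|)^+$ and $\gamma(t)=(t-4)^+$, define
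\begin{equation}\label{XY}
\begin{aligned}
X^i_t&=-M+\chi(t)\sum_{k\in K_i}(M+x^i_k)1_{A_k}+\gamma(t)(M+\xi^i),\\
Y^i_t&=M-\chi(t)\sum_{k\in K_j}(M-x^i_k)1_{A_k}-\gamma(t)(M-\xi^i).
\end{aligned}
\end{equation}
Then $X^i<Y^i$ before $T$ and $X^i_T=Y^i_T=\xi^i$, so this is a Brownian game.

Suppose that $(\tau_1,\tau_2)$ is an NEP of an extension. For $k\in K_i$ put $E_k=A_k\cap\{1<\tau_i<3\}$ and $p_k=P(E_k|A_k)$. Let $D_i=\bigcup_{k\in K_i}E_k$, an event known at time $\tau_i$.

Let $a_i$ replace $\tau_i$ by $T$ outside $D_i$. His payoff changes only where he was responsible for a stop before $T$ outside $D_i$. There it goes from $-M+\gamma(\tau_i)(M+\xi^i)$ to $Y^i_{\tau_j}$, with $\tau_j\ge\tau_i$. This is a strict increase, since $Y^i>-M$ always and $Y^i_t\ge\xi^i$ for $t\ge4$. By strict monotonicity that event is null. So, almost surely, the owner of $k$ is responsible on $E_k$, and $\tau_1=\tau_2=T$ outside $\bigcup_kE_k$.

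The events $E_k$ are known at time $3$, hence independent of $B_4-B_3$. The law of $a_i$'s payoff is therefore (\ref{cube}), with each term $\pi_kp_k\delta_{x^i_k}$ replaced by the distribution of that payoff on $E_k$. For $k\in K_i$ the payoff on $E_k$ is at most $x^i_k$, with equality only where $\tau_i=2$.

Given numbers $p'_k\in[0,1]$ for $k\in K_i$, let $a_i$ stop at time $2$ on a subset of each such $A_k$ of conditional probability $p'_k$, determined by $B_2-B_1$, and otherwise wait until $T$. On these $A_k$ he gets at least $x^i_k$ on the chosen subset, and at least $\xi^i$ off it. On the other cells his payoff is unchanged.

Taking $p'_k=p_k$, strict monotonicity forces $\tau_i=2$ on $D_i$, for both players. So the equilibrium laws are exactly $\ell_i(p)$. Taking arbitrary $p'_k$ now shows that $p$ is an equilibrium of the cube game, a contradiction.
\end{proof}

For a finite set $S\subset\R$, let $\Delta(S)$ be the set of laws on $S$, and $\Delta^\circ(S)$ the set of those with full support. A \emph{$\pi$-step on $S$} is a signed measure $t(\delta_x-\lambda)$ with $x\in S$, $\lambda\in\Delta(S)$ and $0\le t\le\pi$.

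Suppose that $r\pi<1$, that all weights of $\mu^i\in\Delta(S_i)$ are at least $r\pi$, and that $e^i_1,\dots,e^i_r$ are $\pi$-steps on $S_i$. Then
\begin{equation}\label{steps}
\ell_i(p)=\mu^i+\sum_{k=1}^rp_ke^i_k,\qquad i=1,2,
\end{equation}
is of the form (\ref{cube}). Indeed, for $k\ge1$ take $\pi_k=\pi$, let $x^i_k$ be the point $x$ of the step $e^i_k$, and put $\lambda^i_k=\delta_{x^i_k}-e^i_k/\pi$. The remainder $\pi_0\lambda^i_0=\mu^i-\pi\sum_{k\ge1}\lambda^i_k$ is nonnegative.

In the next two proofs we write $a=\min S$, $b=\max S$, $S'=S\setminus\{a,b\}$, and
\[
d_{x,s}=\delta_x-s\delta_b-(1-s)\delta_a\qquad(x\in S',\ s\in\R).
\]
The first lemma says that any departure from expected utility allows an arbitrarily small outside change to reverse a stopping decision.

\begin{lem}\label{Lrelay}
Let $V$ be a criterion which is not an expected utility. There are a finite set $S$ and $\kappa>0$ with the following property. For every $\pi>0$ there are $\mu\in\Delta(S)$ and $\pi$-steps $e,d$ on $S$, with $-e$ also a $\pi$-step, such that:
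\begin{itemize}
\item[(i)] all weights of $\mu+pe+qd$ are at least $\kappa$ for $p,q\in[0,1]$;
\item[(ii)] with $G(p,q)=V(\mu+pe+qd)$, the only maximizer of $G(0,\cdot)$ on $[0,1]$ is $1$, and the only maximizer of $G(1,\cdot)$ is $0$.
\end{itemize}
\end{lem}

\begin{proof}
For a finite $S$, $x\in S'$ and $\mu\in\Delta^\circ(S)$, put
\[
s_x(\mu)=\inf\{s\in\R:V(\mu+td_{x,s})\le V(\mu)\text{ for all small }t>0\}.
\]
By strict monotonicity $s_x(\mu)\in[0,1]$, and
\begin{equation}\label{thr}
\begin{aligned}
s>s_x(\mu)&\ \Longrightarrow\ V(\mu+td_{x,s})<V(\mu)\text{ for all small }t>0,\\
s<s_x(\mu)&\ \Longrightarrow\ V(\mu+td_{x,s})>V(\mu)\text{ for some arbitrarily small }t>0.
\end{aligned}
\end{equation}

Suppose that $s_x$ is constant on $\Delta^\circ(S)$ for every $S$ and $x$. For $s>s_x$, (\ref{thr}) shows that on each compact segment of direction $d_{x,s}$ in $\Delta^\circ(S)$ the minimum of $V$ is attained only at the far end. So $V$ decreases in that direction. Similarly it increases in the direction $d_{x,s}$ for $s<s_x$. By continuity $V$ is constant in the direction $d_{x,s_x}$.

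Put $u(a)=0$, $u(b)=1$ and $u(x)=s_x$. The directions $d_{x,s_x}$ span the signed measures of mass zero annihilated by $u$. So $V$ is constant on each convex set $\Delta^\circ(S)\cap\{\ip{u}{\cdot}=c\}$. By continuity,
\[
V(\mu)=g(\ip{u}{\mu})\ \text{ on }\Delta(S),\qquad\text{where }g(s)=V(s\delta_b+(1-s)\delta_a).
\]
In particular $u(x)=g^{-1}(V(\delta_x))$. This is a continuous strictly increasing function on $[a,b]$ which depends on $S$ only through $a$ and $b$. By density the representation holds for all laws on $[a,b]$. The functions $u$ for nested intervals agree up to a positive affine map, so $V$ is an expected utility, contrary to assumption.

Hence some $s_x$ is not constant on the connected set $\Delta^\circ(S)$. There is then a point $\mu^\circ$ on no neighborhood of which it is constant. Let $\kappa$ be half the smallest weight of $\mu^\circ$. Two laws near $\mu^\circ$ are joined by finitely many small transfers of mass between two points of $S$. So arbitrarily near $\mu^\circ$ there are laws $\mu$ and $\mu+e$, with $e$ a positive multiple of some $\delta_y-\delta_z$, such that $s_x(\mu)>s_x(\mu+e)$.

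Choose $s$ strictly between these two numbers. By (\ref{thr}), for small $t_0>0$ the function $t\mapsto V(\mu+e+td_{x,s})$ on $[0,t_0]$ is maximal only at $0$, while the smallest maximizer $t_1$ of $t\mapsto V(\mu+td_{x,s})$ on $[0,t_0]$ is positive. Take $d=t_1d_{x,s}$.
\end{proof}

The second lemma turns any failure of quasi-concavity into an all-or-nothing stopping decision. It does so by giving the player auxiliary decisions over which he optimizes.

\begin{lem}\label{Lswitch}
Let $V$ be a criterion which is not quasi-concave. There are a finite set $S$ and $\kappa>0$ with the following property. For every $\pi>0$ there are $\mu\in\Delta(S)$ and $\pi$-steps $d_1,\dots,d_k$ on $S$, with $1\le k\le|S|-2$, such that:
\begin{itemize}
\item[(i)] all weights of $\mu+\sum_lp_ld_l$ are at least $\kappa$ for $p\in[0,1]^k$;
\item[(ii)] the continuous function
\[
\Phi(w)=\max_{p_2,\dots,p_k\in[0,1]}V\Big(\mu+wd_1+\sum_{l\ge2}p_ld_l\Big)
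\]
satisfies $\Phi(0)=\Phi(1)>\Phi(w)$ for $0<w<1$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{Step 1: localization.} By density there are a finite $S$, $\eta>0$ and $c$ such that
\[
C=\{\nu\in\Delta(S):V(\nu)\ge c\text{ and all weights of }\nu\text{ are at least }\eta\}
\]
is not convex. The set $C$ is closed. It is connected because, by monotonicity, it is star-shaped about the law which gives weight $\eta$ to every point other than $b$. The Tietze--Nakajima theorem \cite{Ti} states that a closed, connected, locally convex subset of $\R^n$ is convex. So there is $\mu^\circ\in C$ such that $\{V\ge c\}$ meets every small convex neighborhood of $\mu^\circ$ in a nonconvex set. Necessarily $V(\mu^\circ)=c$. Let $\kappa=\eta/2$.

Use the coordinates $z=(\nu(\{x\}))_{x\in S'}$ and $y=\nu(\{b\})$, and write $\mu^\circ=(z^\circ,y^\circ)$. Since $V$ is continuous and strictly increasing in $y$, on a small open cube $Z$ about $z^\circ$ there is a continuous $f$ such that $V(z,y)-c$ has the sign of $y-f(z)$. However small $Z$ is, $f$ is not convex on $Z$. Moving mass from $a$ to $x$ raises $V$, and moving mass from $b$ to $x$ lowers it. Therefore
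\begin{equation}\label{slope}
f(z)\text{ is nonincreasing, and }f(z)+z_x\text{ is nondecreasing, in }z_x .
\end{equation}

\emph{Step 2: reduction to one coordinate.} Let $k\ge1$ be the least dimension of a section of $Z$, parallel to the coordinate axes, on which $f$ is not convex. Denote the coordinates of such a section by $(z_1,z')$; they correspond to points $x_1,\dots,x_k\in S'$. Choose a compact box $I\times J$ in the section on which $f$ is not convex. For $s'=(s_2,\dots,s_k)\in[0,1]^{k-1}$ put
\[
\varphi_{s'}(z_1)=\min_{z'\in J}\big(f(z_1,z')+s'\cdot z'\big).
\]
(If $k=1$ this is just $f$.) By minimality of $k$, each $f(z_1,\cdot)$ is convex on an open cube containing $J$. By (\ref{slope}) its subgradients lie in $[-1,0]^{k-1}$. Hence
\[
f(z_1,z')=\max_{s'}\big(\varphi_{s'}(z_1)-s'\cdot z'\big)\qquad\text{on }I\times J.
\]
It follows that some $\varphi_{s'}$ is not convex. This function lies strictly above one of its chords: there are $\alpha<\beta$ in $I$ and numbers $s_1,H$ such that $\varphi_{s'}(z_1)+s_1z_1$ equals $H$ at $\alpha$ and $\beta$, and exceeds $H$ in between. By (\ref{slope}), $s_1\in[0,1]$.

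\emph{Step 3: the steps.} Consider the laws with
\[
(z_1,z')\in[\alpha,\beta]\times J,\qquad y=H-s_1z_1-s'\cdot z'.
\]
They satisfy $y\le f(z)$. For a given $z_1$, equality holds for some $z'$ if and only if $z_1\in\{\alpha,\beta\}$. These laws form a set $\{\mu+\sum_lp_ld_l:p\in[0,1]^k\}$, where $d_l=t_ld_{x_l,s_l}$ and the $t_l$ are the side lengths of $[\alpha,\beta]\times J$. This proves (ii), with $\Phi(0)=c$. The set touches the graph of $f$, and its diameter tends to zero with that of $Z$. So for small $Z$ the $d_l$ are $\pi$-steps and (i) holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Theorem \ref{T1} and Lemma \ref{Lone} show that (c) implies (a). Lemma \ref{Lweak} shows that (a) implies (b).

Suppose that (c) fails. By Lemma \ref{Lcube} it suffices to find a cube game with no equilibrium. The players have symmetric roles in cube games, so we may assume that $V_1$ is not quasi-concave and $V_2$ is not an expected utility. Take $(S_1,\kappa_1)$ from Lemma \ref{Lswitch} for $V_1$, and $(S_2,\kappa_2)$ from Lemma \ref{Lrelay} for $V_2$. Apply both lemmas with $\pi=(\kappa_1\wedge\kappa_2)/|S_1|$. This gives $\mu^1,d_1,\dots,d_k,\Phi$ for $a_1$, and $\mu^2,e,d,G$ for $a_2$.

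By continuity there is $\e\in(0,\frac14)$ such that every maximizer $q$ of $G(p,\cdot)$ satisfies
\begin{equation}\label{br2}
q>\tfrac12\ \text{ if }p\le2\e,\qquad q<\tfrac12\ \text{ if }p\ge1-2\e .
\end{equation}
Put $\Phi_-(w)=\max_{[w,1/2]}\Phi$ for $w\le\frac12$, and $\Phi_+(w)=\max_{[1/2,w]}\Phi$ for $w\ge\frac12$. These functions are continuous and monotone, so each takes at most countably many values more than once. Choose $c$ with $\max_{[\e,1-\e]}\Phi<c<\Phi(0)$ which each takes exactly once. Then
\[
\Phi_-(\alpha)=c=\Phi_+(\beta)\qquad\text{with }0<\alpha<\e,\quad1-\e<\beta<1 .
\]
Let $\eta=\alpha\wedge(1-\beta)$, and for $p,q\in[0,1]$ put
\[
w(p,q)=\alpha+p(\beta-\alpha)+(q-\tfrac12)\eta\in[0,1].
\]
Let $a_1$ choose $p,p_2,\dots,p_k$ and let $a_2$ choose $q$, with laws
\[
\ell_1=\mu^1+w(p,q)d_1+\sum_{l\ge2}p_ld_l,\qquad\ell_2=\mu^2+pe+qd .
\]
These are of the form (\ref{steps}) with $r=k+1$, so they define a cube game.

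Against $q$, a best reply of $a_1$ has $p$ maximizing $\Phi(w(\cdot,q))$. The range of $w(\cdot,q)$ is an interval containing $\frac12$, so the maximum is the larger of
\[
\Phi_-\big(\alpha+(q-\tfrac12)\eta\big)\quad\text{and}\quad\Phi_+\big(\beta+(q-\tfrac12)\eta\big).
\]
If $q<\frac12$, the first number is above $c$ and the second is below $c$. If $q>\frac12$ the reverse holds, and if $q=\frac12$ both equal $c$. Thus a best reply always has $w<\e$ or $w>1-\e$. The first alternative holds if $q<\frac12$, and the second if $q>\frac12$. Since $\beta-\alpha>\frac12$, they imply $p\le2\e$ and $p\ge1-2\e$ respectively.

At an equilibrium we would therefore have $p\le2\e$ or $p\ge1-2\e$. In the first case (\ref{br2}) gives $q>\frac12$, whence $p\ge1-2\e$. In the second it gives $q<\frac12$, whence $p\le2\e$. Both are contradictions.
\end{proof}

\begin{rem}
The assumption on the filtration in Theorem \ref{T1} cannot be dropped for any pair of criteria neither of which is an expected utility. Apply Lemma \ref{Lrelay} to both, and for one player replace $(\mu,e)$ by $(\mu+e,-e)$. In the resulting two-coordinate cube game, restricted to $\{0,1\}^2$, one player wants to match the other's choice and the other wants to differ.

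Use (\ref{XY}) on a finite probability space which reveals the cell $A_k$ at time $1$, everything else at time $4$, and nothing at other times. The proof of Lemma \ref{Lcube}, with $p_k,p'_k\in\{0,1\}$, shows that there is no NEP. There is no $\e$-NEP for small $\e$ either. Otherwise a subsequence of approximate equilibria would converge pointwise, and Steps 2 and 3 of Lemma \ref{Lweak}, with each discretized deviation held fixed, would show that the limit is an NEP.
\end{rem}

\section{Application to game contingent claims}

A game contingent claim \cite{Kifer} can be exercised by its holder and cancelled by its issuer. If the holder chooses $\tau_1$ and the issuer chooses $\tau_2$, the issuer pays
\[
\Gamma(\tau_1,\tau_2)=L_{\tau_1}1_{\{\tau_1\le\tau_2,\ \tau_1<T\}}+U_{\tau_2}1_{\{\tau_2<\tau_1\}}+\xi1_{\{\tau_1=\tau_2=T\}}.
\]
We work in a Brownian filtration. The processes $L\le U$ are bounded, continuous and adapted, and $\xi$ is $\cF_T$-measurable with $L_T\le\xi\le U_T$. The cancellable put in the Black--Scholes model is an example.

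The holder maximizes $V_1(\Gamma)$ and the issuer maximizes $V_2(-\Gamma)$. As in \cite{Kuhn,HZ}, an equilibrium determines a buyer's price $b$ and a seller's price $s$, through $V_1(\delta_b)=V_1(\Gamma)$ and $V_2(\delta_{-s})=V_2(-\Gamma)$.

\begin{thm}
Consider a claim as above.
\begin{itemize}
\item[(i)] If $V_1$ and $V_2$ are quasi-concave, it has an $\e$-NEP for every $\e>0$, and it has a weak NEP.
\item[(ii)] If $V_1$ and $V_2$ satisfy betweenness, and neither exercise nor cancellation is allowed before some date $h\in(0,T)$, it has an NEP in the Brownian filtration.
\end{itemize}
\end{thm}

\begin{proof}
Take $X^1=-Y^2=L$ and $Y^1=-X^2=U$ before $T$, with terminal values $\xi$ for $a_1$ and $-\xi$ for $a_2$. Then {\bf A1}--{\bf A3} hold, and Theorem \ref{T1} gives the $\e$-NEP.

For the exact statements, prolong $B$ to $[0,T+1]$ and let $L$ and $U$ move linearly to $\xi$ on $[T,T+1]$. This gives a Brownian game. Let $(\tau_1,\tau_2)$ be the equilibrium provided by Theorem \ref{T2} or Theorem \ref{T3}.

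Replacing $\tau_i$ by $T+1$ on $\{\tau_i\ge T\}$ never lowers the payoff of $a_i$. It strictly raises it wherever he was responsible for a stop at or after $T$ with payment different from $\xi$. So the equilibrium payment is a.s.\ $\xi$ on $\{\tau_1\wedge\tau_2\ge T\}$, and it therefore equals $\Gamma(\tau_1\wedge T,\tau_2\wedge T)$.

In the original claim, a deviation $\tau$ against $\tau_j\wedge T$ yields no more than $\tau1_{\{\tau<T\}}+(T+1)1_{\{\tau=T\}}$ yields against $\tau_j$ in the prolonged game. Hence $(\tau_1\wedge T,\tau_2\wedge T)$ is an equilibrium of the claim.
\end{proof}

Part (ii) applies, for example, when the two parties use expectiles, each at his own level. The necessity in Theorem \ref{T2} concerns all Brownian games, and we do not assert it for the smaller class of game contingent claims. Equilibria can nevertheless fail within that class, even when both parties minimize the same coherent risk measure.

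\begin{exa}
Let $V_1=V_2=V$, where
\[
V(\zeta)=\tfrac34E[\zeta]+\tfrac14E[\zeta_1\wedge\zeta_2\wedge\zeta_3]
\]
and $\zeta_1,\zeta_2,\zeta_3$ are independent copies of $\zeta$. This is the rank-dependent criterion with the strictly convex weighting function $(3s+s^3)/4$. So $-V$ is a coherent risk measure, and $V$ is strictly convex in the law.

Consider the following cube game. With probability $\frac12$, the holder may exercise for $6$; if he waits, the claim pays $0$ or $15$ with equal chances. With probability $\frac12$, the issuer may cancel for $11$; if he waits, the claim pays $6$ or $15$ with equal chances. By strict convexity every best reply is $0$ or $1$. The pairs $256\,(V(\Gamma),V(-\Gamma))$ are
\[
\begin{array}{l|cc}
 &\text{issuer cancels}&\text{issuer waits}\\ \hline
\text{holder exercises}&(2056,\,-2296)&(1977,\,-2301)\\
\text{holder waits}&(2077,\,-2617)&(1962,\,-2610)
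\end{array}
\]
and no entry is an equilibrium.

With $x^2_k=-x^1_k$ and $\xi^2=-\xi^1$, formula (\ref{XY}) gives $X^2=-Y^1$ and $Y^2=-X^1$. It therefore defines a game contingent claim with bounded continuous $L=X^1$ and $U=Y^1$. By the proof of Lemma \ref{Lcube} this claim has no weak NEP. By Lemma \ref{Lweak} it has no $\e$-NEP for small $\e$.
\end{exa}

\end{document}
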